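# On the Shape of the Online Kernel Sparsification Dictionary

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the size and the geometry of the dictionary that online kernel sparsification builds from i.i.d. inputs on the real line, for a class of kernels that includes the Gaussian and the half-integer Matérn kernels. If the inputs are unbounded and light-tailed, the dictionary crystallizes: its gaps approach an explicit constant. It is then asymptotically as large as any ordering of the same data could make it. For Gaussian inputs we find its size up to a bounded error. Both phenomena disappear at exponential tails. For the Gaussian kernel and small thresholds, stretched exponential tails make the dictionary sparser by a factor of $\sqrt3$.

## 1. Introduction

Kernel methods are often run on a stream by projecting the data onto a small *dictionary* of past inputs. *Online Kernel Sparsification* (OKS; Engel et al., 2004) admits an input when the squared distance from its feature vector to the span of the dictionary exceeds a threshold $\alpha$. Each step costs time quadratic in the size of the dictionary.

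Engel et al. (2004) proved that the dictionary stays finite on compact domains. Sun et al. (2012) turned to unbounded domains. They bounded the dictionary $\mathcal D_n$ built from $n$ inputs through the chain

$$|\mathcal D_n|\le Z_n\le k_n^*. \tag{1}$$

Here $Z_n$ is the length of the longest *$\alpha$-compatible* subsequence, meaning one that OKS would accept in full, and $k_n^*$ is the largest $k$ such that some $k$ inputs have Gram determinant above $\alpha^k$. They estimated $k_n^*$ from the spectrum of the covariance operator and left the estimation of $\mathbb E Z_n$ open. Li and Liao (2023) obtained similar spectral bounds for arbitrary streams. These results are upper bounds, and they do not say where the dictionary points lie. Moreover, $k_n^*$ allows the points to be chosen with hindsight, whereas OKS takes them as they come. This suggests a question:

> Can a greedy dictionary, built from data in random order, be as large as the largest one chosen with hindsight? If so, what does it look like?

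On the line, the answer depends on the tails of the data. Take the kernel $e^{-(x-x')^2/2}$ and inputs from $\mathcal N(0,s^2)$, and define $h$ by $\prod_{j\ge1}(1-e^{-jh^2})=\alpha$. We show that the gaps of the dictionary converge to $h$ and that, almost surely,

$$|\mathcal D_n|=\frac{2s}{h}\sqrt{2\log n}-\frac{\kappa s^2}{h^2}\log\log n+O(1),\qquad k_n^*=\frac{2s}{h}\sqrt{2\log n}+O(1),$$

with an explicit $\kappa$. For densities proportional to $e^{-|x/s|^\gamma}$, the chain (1) is asymptotically an equality if and only if $\gamma>1$. To our knowledge, neither the leading constant nor the limiting shape of the dictionary was known for these examples.

The argument has three steps:

1. We show that the Gram determinant is log-concave in the positions of the points. It follows that a lattice nearly maximizes it, which bounds $k_n^*$.

2. Under light tails, an input that extends the dictionary lands barely beyond the first acceptable position. We show that this outward growth forgets its past exponentially fast and settles on the same lattice.

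3. Under heavier tails, many inputs pass the test with room to spare. By step 1, this surplus forces a smaller dictionary.

Section 2 carries out step 1, and Section 3 carries out steps 2 and 3. Section 4 discusses the scope of the results and related work.

## 2. Gram Determinants on the Line

Let the kernel be $f(x-x')$ with $f(0)=1$, and let $\phi$ be its feature map. For a finite set $A\subset\mathbb R$, let $G_A$ be the Gram matrix and $\Lambda(A)=\log\det G_A$. The *residual* $v(x|A)\in[0,1]$ is the squared distance from $\phi(x)$ to $\operatorname{span}\phi(A)$. For $x\notin A$ it equals $\det G_{A\cup\{x\}}/\det G_A$. We make the following assumption throughout.

**Assumption 1** *The Fourier transform $\hat f(\omega)$ is a positive multiple of $e^{-a_0^2\omega^2}\prod_{j\ge1}(1+a_j^2\omega^2)^{-1}$, where $a_j\ge0$ and $0<\sum_{j\ge0}a_j^2<\infty$.*

This covers the Gaussian, Laplace, half-integer Matérn and hyperbolic secant kernels. It implies $f>0$, $\hat f>0$, and $|f^{(r)}(x)|\le Ce^{-c|x|}$ for $x\neq0$ and $r\le3$. Indeed, either $f$ is an exponential polynomial on each half-line, or $\hat f$ is analytic and rapidly decreasing in a strip.

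A set is *$\delta$-separated* if its gaps are at least $\delta$. The positive constants $c,C$ may change from line to line. They may depend on the kernel and on fixed parameters such as $\delta$, but never on the number of points.

### 2.1. Log-Concavity

Let $W=\{x\in\mathbb R^k:x_1<\dots<x_k\}$ and $F(x,y)=\det[f(x_i-y_j)]$.

**Lemma 1** *$F$ is nonnegative and log-concave on $W\times W$. Consequently, $\Lambda(A)$ is a concave function of the gaps of $A$, and is nondecreasing in each gap.*

**Proof.** Write $F_g$ for the same determinant formed from a function $g$. If $g(t)=e^{-t/a}\,\mathbb I[t>0]$, then

$$F_g(x,y)=e^{-\sum_i(x_i-y_i)/a}\;\mathbb I[y_1<x_1\le y_2<x_2\le\dots\le y_k<x_k].$$

This is nonnegative and log-concave, and the same holds for $g(-t)$ by transposition. The composition formula (Karlin, 1968) states that

$$F_{g*g'}(x,y)=\int_WF_g(x,z)F_{g'}(z,y)\,dz.$$

Integrating out variables preserves log-concavity (Prékopa, 1973), so both properties pass to convolutions. The functions with transforms $(1+a_0^2\omega^2/N)^{-N}\prod_{j\le N}(1+a_j^2\omega^2)^{-1}$ are multiples of such convolutions. By dominated convergence they tend to a multiple of $f$, which proves the first claim.

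Concavity of $\Lambda(x)=\log F(x,x)$ follows. As one gap tends to infinity, $\Lambda$ has a finite limit, and a concave function with this property is nondecreasing. ∎

In particular, $f$ is log-concave with a unique maximum at $0$, so it is strictly decreasing on $[0,\infty)$.

### 2.2. How the Residual Depends on the Points

**Lemma 2** *Let $A$ be finite and $\delta$-separated. Then*

a) *$G_A\succeq cI$, and $|(G_A^{-1})_{xy}|\le Ce^{-c|x-y|}$;*

b) *if $x\in\mathbb R$ and $A'\subset A$ contains all points of $A$ within distance $R$ of $x$, then $0\le v(x|A')-v(x|A)\le Ce^{-cR}$;*

c) *if $y\in A$ and $0<t\le\min(1,\delta/2)$, then $v(y+t|A)\ge ct^2$.*

**Proof.** Ingham's inequality (Ingham, 1936) states that for $\delta$-separated frequencies $z$ and $\omega_0>\pi/\delta$,

$$\int_{-\omega_0}^{\omega_0}\Big|\sum_z c_ze^{iz\omega}\Big|^2d\omega\ge c(\delta,\omega_0)\sum_z|c_z|^2.$$

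Since $\|\sum c_z\phi(z)\|^2=\frac1{2\pi}\int\hat f(\omega)|\sum c_ze^{iz\omega}|^2d\omega$ and $\hat f>0$, we get $G_A\succeq cI$.

The decay follows by the argument of Combes and Thomas (1973). Let $E=\operatorname{diag}(e^{\theta x})_{x\in A}$. The matrix $EG_AE^{-1}-G_A$ has absolute row and column sums $O(|\theta|)$. Hence $\|EG_A^{-1}E^{-1}\|\le C$ for small $\theta$ of either sign, which proves a).

By a), the coefficient of $\phi(y)$ in the projection of $\phi(x)$ onto $\operatorname{span}\phi(A)$ is $O(e^{-c|x-y|})$. Dropping the terms outside $A'$ proves b).

For c) we remove one frequency, as in Haraux (1989). Let $Q(\omega)=e^{it\omega}+\sum_{z\in A}c_ze^{i(z-y)\omega}$. In $Q(\omega+1)-Q(\omega)$ the frequency $0$ disappears, the remaining frequencies are $\delta/2$-separated, and $e^{it\omega}$ has coefficient $e^{it}-1$. Ingham's inequality gives $\int\hat f|Q|^2\ge c|e^{it}-1|^2\ge ct^2$, whatever the $c_z$ are. ∎

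We now consider a point whose neighbors all lie on one side. Define $\psi_0=0$ and

$$\psi_m(d_1,\dots,d_m)=\log v(0\,|\,\{-d_1,\dots,-d_m\}).$$

Let $\Omega_m(\delta)$ be the convex set where $d_1\ge\delta$ and $d_j-d_{j-1}\ge\delta$ for $2\le j\le m$.

**Lemma 3** *On $\Omega_m(\delta)$, uniformly in $m$,*

a) *every partial derivative of $\psi_m$ of order at most three is bounded by $C$;*

b) *$\psi_m-\psi_{m-1}$ and its first partial derivatives are $O(e^{-cm})$;*

c) *$0\le\partial_j\psi_m\le Ce^{-cj}$;*

d) *$\partial_1\psi_m\ge c_M>0$ whenever $d_1\le M$.*

**Proof.** Let $G$ be the Gram matrix of $\{0,-d_1,\dots,-d_m\}$. Then $\psi_m=-\log(G^{-1})_{00}$ and $1\le(G^{-1})_{00}\le\|G^{-1}\|\le C$. The partial derivatives of $G$ up to order three have bounded row sums, hence bounded norms. This gives a).

Lemma 2 gives $\psi_m-\psi_{m-1}=O(e^{-cm})$ on $\Omega_m(\delta/2)$. By a) and Taylor's formula, its first derivatives on $\Omega_m(\delta)$ are $O(e^{-cm}/t+t)$ for any $t\le\delta/2$. Taking $t=\frac\delta2e^{-cm/2}$ gives b). Since $\partial_j\psi_{j-1}=0$, summing b) gives the upper bound in c).

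For the lower bounds, let $r_A(x,y)$ be the inner product of the components of $\phi(x)$ and $\phi(y)$ orthogonal to $\phi(A)$. Let $\chi(u)=(-1)^{\#\{a\in A:a>u\}}$. For increasing tuples $u,w$ outside $A$, the Schur complement formula gives

$$\det[\chi(u_i)\chi(w_j)r_A(u_i,w_j)]=F(A\cup u,A\cup w)/\det G_A\ge0.$$

Tuples of length one show that these entries equal $|r_A(u_i,w_j)|$. Now let $y<y'<x$ lie outside $A$. The tuples $(y,y')$ and $(y',x)$ give

$$|r_A(y,x)|\,r_A(y',y')\le|r_A(y,y')|\,|r_A(y',x)|. \tag{2}$$

Since $v(x|A\cup\{y\})=r_A(x,x)-r_A(x,y)^2/r_A(y,y)$, it follows that

$$v(x|A\cup\{y\})-v(x|A\cup\{y'\})\ge\left(\frac{r_A(x,y')}{r_A(y',y')}\right)^2v(y'|A\cup\{y\}). \tag{3}$$

The right side is nonnegative, which completes c).

Suppose now that $A$ lies to the left of $y'$. We claim that the ratio in (3) is at least $f(x-y')$, its value for $A=\emptyset$. Add the points of $A$ in increasing order. When $a$ is added, the current kernel $r$ is nonnegative on $[a,\infty)^2$, and the ratio becomes

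$$\frac{r(x,y')-r(x,a)r(a,y')/r(a,a)}{r(y',y')-r(a,y')^2/r(a,a)}.$$

By (2) for $a<y'<x$, this is at least $r(x,y')/r(y',y')$, which proves the claim.

Apply (3) with $x=0$, $y=-d_1-t$ and $y'=-d_1+t$. For small $t$, Lemma 2 c) and part a) yield

$$cf(M)^2t^2\le\psi_m(d_1+t,d_2,\dots)-\psi_m(d_1-t,d_2,\dots)\le2t\,\partial_1\psi_m+Ct^3.$$

A sufficiently small fixed $t$ gives d). ∎

### 2.3. The Largest Determinant

By Lemma 3 b), the following limits exist for $h>0$, and the convergence is exponentially fast and locally uniform:

$$\log S(h)=\lim_m\psi_m(h,2h,\dots,mh),\qquad b_j=\lim_m\partial_j\psi_m(h,2h,\dots,mh).$$

Thus $S(h)$ is the residual of a lattice point given all lattice points to its left. The Kolmogorov–Szegő formula expresses it as

$$\log S(h)=\frac1{2\pi}\int_{-\pi}^{\pi}\log\sum_{j\in\mathbb Z}f(jh)e^{ij\theta}\,d\theta.$$

Put $B_r=\sum_{j\ge r}b_j$ and

$$\beta=\beta(h)=\sum_{r\ge1}B_r=\sum_{j\ge1}jb_j=(\log S)'(h).$$

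Lemma 3 gives $\beta>0$. Also $S(h)\le1-f(h)^2$, and $S(h)\to1$ as $h\to\infty$ by Lemma 2 b). Hence $S$ is an increasing bijection from $(0,\infty)$ to $(0,1)$.

**Theorem 1** *For each $h>0$ there is a constant $C$ such that every set $A$ of $k$ points in an interval of length $L$ satisfies*

$$\Lambda(A)\le k\log S(h)+\beta(h)(L-kh)+C.$$

That is, a lattice maximizes the determinant up to a factor independent of the number of points.

**Proof.** Let $\lambda=\beta h-\log S(h)>0$. We must bound $J(A)=\Lambda(A)+\lambda|A|-\beta\operatorname{diam}A$ from above.

Let $g_1,\dots,g_{k-1}$ be the gaps. Deleting points does not decrease $\Lambda$, because residuals are at most $1$. So if $\beta g_i\ge\lambda i$, we can delete the first $i$ points without decreasing $J$, and similarly at the other end. Repeating this, we may assume that

$$g_i\le(\lambda/\beta)\min(i,k-i)\quad\text{for all }i. \tag{4}$$

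Adding the points from left to right gives

$$\Lambda=\sum_{l=1}^{k-1}\psi_l(g_l,\,g_l+g_{l-1},\,\dots,\,g_l+\dots+g_1).$$

When all gaps equal $h$, Lemma 3 shows that $\Lambda=k\log S(h)+O(1)$ and

$$\frac{\partial\Lambda}{\partial g_i}=\sum_{l=i}^{k-1}\sum_{j=l-i+1}^{l}\partial_j\psi_l=\sum_{r=1}^{k-i}B_r+O(e^{-ci})=\beta+O(e^{-c\min(i,k-i)}).$$

By Lemma 1, $\Lambda$ lies below its tangent plane at this point. Therefore

$$\Lambda(A)\le k\log S(h)+\beta\sum_i(g_i-h)+C\sum_ie^{-c\min(i,k-i)}(g_i+h)+C.$$

The last sum is bounded because of (4). ∎

**Remark 1** *For the Gaussian kernel $f(x)=e^{-x^2/2}$ and the lattice $z_i=ih$, the Vandermonde identity gives*

$$F(x,z)=\prod_ie^{-(x_i-ih)^2/2}\prod_{i<j}\left(1-e^{-h(x_j-x_i)}\right). \tag{5}$$

*The case $x=z$ appears in Loh and Lam (2000). By symmetry of $F$, the gradient of $\Lambda$ at $z$ is twice that of $\log F(\cdot,z)$. With $q=e^{-h^2}$ we obtain*

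$$S(h)=\prod_{j\ge1}(1-q^j),\qquad b_j=\frac{2hq^j}{1-q^j}.$$

*A Riemann sum shows that $\log S(h)\sim-\pi^2/(6h^2)$ as $h\to0$.*

## 3. Analyzing the Dictionary

Fix $\alpha\in(0,1)$. OKS starts from $\mathcal D_0=\emptyset$ and adds the input $X_n$ exactly when $v(X_n|\mathcal D_{n-1})>\alpha$. From now on, $h$ and $\delta$ are the positive numbers defined by

$$S(h)=\alpha,\qquad 1-f(\delta)^2=\alpha.$$

Note that $h\ge\delta$. An input within distance $\delta$ of a dictionary point is rejected, so the dictionary is $\delta$-separated.

Let $L_n=\max_{i\le n}X_i-\min_{i\le n}X_i$. Applying Theorem 1 to a set with $\Lambda(A)>|A|\log\alpha$ gives our upper bound.

**Corollary 1** *For every input sequence, $|\mathcal D_n|\le Z_n\le k_n^*\le L_n/h+C$.*

### 3.1. Stability of the Lattice

Let $A$ be finite, nonempty and $\delta$-separated. The residual $v(x|A)$ is at most $\alpha$ on $[\max A,\max A+\delta]$. Beyond this interval it increases strictly, by Lemma 3. By Lemma 2 b), it reaches $\alpha$ at a point

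$$T(A)\in[\max A+\delta,\ \max A+M],$$

where $M$ does not depend on $A$. An input $x>\max A$ is accepted if and only if $x>T(A)$.

Let $X_1=y_0<y_1<\cdots$ be the successive maxima of the dictionary, which we call *records*. For $k\ge1$, let $A_k$ be the dictionary just before $y_k$ enters. Put $T_k=T(A_k)$ and define the *overshoot* $\xi_k=y_k-T_k>0$. By convention, $\xi_0=2\delta$.

Residuals only decrease with time, so no point of $(y_{k-1},T_k]$ ever enters the dictionary. By separation,

$$\text{fewer than }\xi_k/\delta\text{ points ever enter }(y_{k-1},y_k). \tag{6}$$

The next theorem is deterministic. It says that the effect of each overshoot on later gaps dies out exponentially.

**Theorem 2** *For every input sequence and every record $y_k$ with $k\ge1$,*

$$|y_k-y_{k-1}-h|\le C\sum_{i=0}^ke^{-c(k-i)}\xi_i.$$

**Proof.** We first show that $u_k=y_k-kh$ is nearly an average of its predecessors. Let $m\ge1$ be the smallest integer with $\xi_{k-m}>\delta$. By (6), the $m$ largest points of $A_k$ are $y_{k-1},\dots,y_{k-m}$. Lemmas 2 b) and 3 b) give

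$$\begin{aligned}\psi_m(T_k-y_{k-1},\dots,T_k-y_{k-m})&=\log\alpha+O(e^{-cm}),\\ \psi_m(h,2h,\dots,mh)&=\log\alpha+O(e^{-cm}).\end{aligned} \tag{7}$$

Both arguments lie in $\Omega_m(\delta)$ and have first coordinate at most $\max(M,h)$. Their $j$-th coordinates differ by $u_k-u_{k-j}-\xi_k$. Apply the mean value theorem and divide by the sum of the partial derivatives, which is at least $c$ by Lemma 3. The result is

$$u_k=\sum_{j=1}^{m}w_{kj}u_{k-j}+\eta_k, \tag{8}$$

where the weights are nonnegative, sum to one, and satisfy $w_{k1}\ge c$ and $w_{kj}\le Ce^{-cj}$. Since $\xi_{k-m}>\delta$, the error satisfies

$$|\eta_k|\le\xi_k+Ce^{-cm}\le C\sum_{i\le k}e^{-c(k-i)}\xi_i. \tag{9}$$

Consider the Markov chain that jumps from $l$ to $l-j$ with probability $w_{lj}$ and stops at $0$. Let $p_k(i)$ be the probability that it visits $i$ when started at $k$. Iterating (8) gives

$$u_k=u_0+\sum_{i=1}^kp_k(i)\eta_i.$$

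We compare $p_k$ and $p_{k-1}$ by the usual coupling of renewal theory (Lindvall, 1992). Start two chains at $k$ and $k-1$. In each round the lower chain rests at its position $a$, while the upper chain moves until it reaches a position $a-V$ with $V\ge0$. If $V=0$, they move together from then on.

A chain visits each state at most once. So in every round, whatever the past,

$$\mathbb P[V\ge r]\le\sum_{l>a}\ \sum_{j\ge l-a+r}w_{lj}\le Ce^{-cr}.$$

Likewise, for a large constant $N$, the probability of a jump from above $a+N$ to $a$ or below is at most $1/2$. If there is no such jump, the chain visits $(a,a+N]$. From there it reaches $a$ by unit steps with probability at least $c^N$. Hence $\mathbb P[V=0]\ge p_*$ for a constant $p_*>0$.

For a small constant $\tau>0$, these two bounds give $\mathbb E[e^{\tau V};V>0]\le1-p_*/2$ in every round. The chains meet at $k-1-Y$, where $Y$ is the sum of $V$ over all rounds, and

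$$\mathbb Ee^{\tau Y}\le\sum_{r\ge0}(1-p_*/2)^r=2/p_*.$$

Therefore $|p_k(i)-p_{k-1}(i)|\le\mathbb P[Y\ge k-i]\le Ce^{-\tau(k-i)}$. Together with (9), this bounds $|u_k-u_{k-1}|$ as claimed. ∎

### 3.2. Light Tails

From now on the inputs are i.i.d. copies of $X$. We call the right tail *light* if $X$ is unbounded above and

$$\mu(t)=\mathbb E[X-t\mid X>t]\to0\quad\text{as }t\to\infty.$$

Light left tails are defined by reflection. No density is required.

**Theorem 3** *Suppose that one tail is light and the other is light or bounded. Then, almost surely,*

$$|\mathcal D_n|\sim Z_n\sim k_n^*\sim\frac{L_n}h\qquad\text{and}\qquad\frac1{|\mathcal D_n|}\sum_{\text{gaps }g\text{ of }\mathcal D_n}|g-h|\to0.$$

Any reordering or subsampling of the data yields a dictionary of size at most $k_n^*$. Under light tails, random order is therefore asymptotically the worst order.

**Proof.** Suppose the right tail is light. Then there are infinitely many records. Condition on $y_0$, and let $\mathcal G_k$ be generated by the arrival time of $y_k$ and all inputs before that time. Given $\mathcal G_k$, the record $y_k$ has the law of $X$ conditioned on $X>T_k$. Thus $\mathbb E[\xi_k|\mathcal G_k]=\mu(T_k)$, and

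$$\mathbb E[\xi_k^2|\mathcal G_k]=\frac{2\int_{T_k}^\infty\mu(t)\,\mathbb P[X>t]\,dt}{\mathbb P[X>T_k]}\le2\sup_{t\ge T_k}\mu(t)^2. \tag{10}$$

Since $T_k\ge y_0+k\delta$, the strong law for martingales gives $\sum_{i\le k}\xi_i=o(k)$. By Theorem 2,

$$\sum_{i\le k}|y_i-y_{i-1}-h|=o(k).$$

By (6), only $o(k)$ other points ever enter $(y_0,y_k)$. Each of them splits one gap and raises $\sum|g-h|$ by at most $3h$. The same argument applies to the left of $y_0$ if the left tail is light. If it is bounded, only finitely many dictionary points lie there.

This proves the second claim, which implies $\operatorname{diam}\mathcal D_n\sim h|\mathcal D_n|$. Finally, $0\le L_n-\operatorname{diam}\mathcal D_n\le2M$, so Corollary 1 gives the first claim. ∎

For Gaussian inputs we can locate the individual points. Define $\kappa=B_1/\beta\in(0,1]$. For the Gaussian kernel, Remark 1 gives

$$\kappa=\frac{\sum_{j\ge1}q^j/(1-q^j)}{\sum_{j\ge1}jq^j/(1-q^j)},\qquad q=e^{-h^2}.$$

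**Theorem 4** *Let $X\sim\mathcal N(0,s^2)$. Almost surely, all but finitely many dictionary points to the right of $y_0$ are records, and*

$$y_k-kh-\frac{\kappa s^2}h\log k$$

*converges to a finite limit. The mirror statement holds on the left. Moreover, almost surely,*

$$|\mathcal D_n|=\frac{2s}h\sqrt{2\log n}-\frac{\kappa s^2}{h^2}\log\log n+O(1),$$

*while $Z_n$, $k_n^*$ and $\mathbb EZ_n$ all equal $\frac{2s}h\sqrt{2\log n}+O(1)$. The implied constants in the almost sure statements may be random.*

**Proof.** We have $\mathbb P[\xi_k>t\mid\mathcal G_k]\le e^{-tT_k/s^2}$, so $\xi_k=O(k^{-1}\log k)$ by the Borel–Cantelli lemma. The first claim now follows from (6). By Theorem 2, $\varepsilon_k=y_k-y_{k-1}-h$ is also $O(k^{-1}\log k)$.

For large $k$, the relations (7) hold with $m=\lceil\log^2k\rceil$. The $j$-th coordinates of their arguments differ by

$$\varepsilon_k+\dots+\varepsilon_{k-j+1}-\xi_k=O(k^{-1}\log^3k).$$

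Expand $\psi_m$ to first order at $(h,\dots,mh)$. By Lemma 3 a), the remainder is $O(k^{-2}\log^{10}k)$. Replacing $\partial_j\psi_m$ by $b_j$ and extending the sums costs $O(e^{-cm})$. Hence

$$\sum_{r=1}^kB_r\varepsilon_{k-r+1}=B_1\xi_k+O(k^{-3/2}).$$

Sum over $k\le K$. Because $\varepsilon_k\to0$ and $B_r$ decays exponentially, the left sides add up to $\beta(y_K-y_0-Kh)+o(1)$. So $y_K-Kh-\kappa\sum_{k\le K}\xi_k$ converges.

For the Gaussian law, $\mu(t)=s^2/t+O(t^{-3})$. By (10), the martingale $\sum_k(\xi_k-\mu(T_k))$ has summable conditional variances and so converges. Also $T_k=kh+O(\log^2k)$, which gives $\mu(T_k)=s^2/(kh)+O(k^{-2}\log^2k)$. Thus $\sum_{k\le K}\xi_k-(s^2/h)\log K$ converges, proving the expansion of $y_k$.

It is classical that $\max_{i\le n}X_i-s\sqrt{2\log n}\to0$ almost surely. The last record $y_K$ at time $n$ is within $M$ of this maximum, so

$$K=\frac sh\sqrt{2\log n}-\frac{\kappa s^2}{2h^2}\log\log n+O(1).$$

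Adding the left side gives the formula for $|\mathcal D_n|$.

The upper bounds on $Z_n$, $k_n^*$ and $\mathbb EZ_n$ follow from Corollary 1 and $\mathbb EL_n\le2s\sqrt{2\log n}$. For the lower bounds, let $a=s\sqrt{2\log n}-1$. Inside $[-a,a]$, place

$$N=\lfloor2a/(h+1/a)\rfloor=2a/h+O(1)$$

open windows of length $1/a$, separated by gaps of length $h$. Take $N$ consecutive batches of $\lfloor n/N\rfloor$ inputs. The density on $[-a,a]$ is at least $cn^{-1}e^{\sqrt{2\log n}/s}$. So for large $n$, with probability at least $1-n^{-2}$, the $j$-th batch hits the $j$-th window for every $j$.

These hits form an increasing subsequence whose gaps exceed $h$. It is $\alpha$-compatible by Lemma 3 c) and d), since $\psi_m(h,\dots,mh)\ge\log\alpha$. Hence $Z_n\ge N$ with probability at least $1-n^{-2}$, which proves the remaining claims. ∎

### 3.3. Heavier Tails

Define the *surplus* of the dictionary by

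$$\Delta_n=\Lambda(\mathcal D_n)-|\mathcal D_n|\log\alpha=\sum_{i\le n}\log^+\frac{v(X_i|\mathcal D_{i-1})}\alpha,$$

where $\log^+=\max(\log,0)$. Theorem 1 shows that a surplus costs dictionary points:

$$\Delta_n\le\beta\,(L_n-h|\mathcal D_n|)+C. \tag{11}$$

We will partition the line into blocks of equal length. Given the sequence of blocks visited, the inputs are independent, each with the law of $X$ conditioned on its block.

**Theorem 5** *Suppose that $X$ has a positive density whose logarithm is uniformly continuous. Then, almost surely,*

a) *$\limsup h|\mathcal D_n|/L_n\le1-c$, for a constant $c>0$;*

b) *for every nonempty open interval $I\subset(\delta,2\delta)$, the gaps of $\bigcup_n\mathcal D_n$ with length in $I$ have positive lower density on the line.*

**Proof.** Use blocks of a large length $R$. The conditional densities on the blocks have a common positive lower bound. So the first input of a block falls in its middle third with probability at least $c$, independently over the blocks. By Lemma 2 b), such an input has residual at least $\sqrt\alpha$, and contributes at least $\frac12\log(1/\alpha)$ to the surplus.

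Each visited block holds at most $R/\delta+1$ dictionary points. The strong law therefore gives $\Delta_n\ge c|\mathcal D_n|$ for large $n$, and (11) proves a).

For b), shrink $I$ so that $\inf I>\delta$. With probability at least $c$, the first two inputs of a block fall in its middle third at a distance in $I$. If $R$ is large, both are accepted, by Lemma 2 b). No later input can enter between them, since their distance is less than $2\delta$. The strong law finishes the proof. ∎

**Corollary 2** *Let $X$ have density proportional to $e^{-|x/s|^\gamma}$, with $\gamma>0$. Almost surely,*

$$Z_n\sim k_n^*\sim\frac{2s}h(\log n)^{1/\gamma}.$$

*If $\gamma>1$, then $|\mathcal D_n|/k_n^*\to1$. If $\gamma\le1$, then $\limsup|\mathcal D_n|/k_n^*<1$.*

**Proof.** The Borel–Cantelli lemma gives $L_n\sim2s(\log n)^{1/\gamma}$, so Corollary 1 supplies the upper bound. For the lower bound, repeat the window argument of Theorem 4 with $a=(1-\varepsilon)s(\log n)^{1/\gamma}$. The density on $[-a,a]$ is then at least $cn^{-(1-\varepsilon)^\gamma}$. Theorem 3 applies when $\gamma>1$, and Theorem 5 when $\gamma\le1$. ∎

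For the Gaussian kernel we can measure the difference between the two regimes.

**Theorem 6** *In Corollary 2, let $\gamma<1$ and $f(x)=e^{-x^2/2}$. For every $\varepsilon>0$ and every sufficiently small $\alpha$, almost surely all limit points of $|\mathcal D_n|/k_n^*$ lie within $\varepsilon$ of $1/\sqrt3$.*

**Proof.** Put $H=\log(1/\alpha)$ and $h_0=\pi/\sqrt{2H}$. By Remark 1, as $\alpha\to0$,

$$h\sim h_0/\sqrt3,\qquad\log S(h_0/\zeta)\sim-\zeta^2H/3\quad\text{uniformly for }\zeta\in[1/2,2]. \tag{12}$$

Fix $\eta\in(0,1/30)$. We take $\alpha$ small in terms of $\eta$, and then an integer $N$ large in terms of both.

*Step 1: uniform points have a large determinant.* Let $U$ consist of $N$ independent uniform points in an interval of length $Nh_0$. We claim that

$$\mathbb P\left[\Lambda(U)\ge-(\tfrac13+\eta)NH\right]\ge1-\eta. \tag{13}$$

Choose $\rho>1$ with $\rho^4<1+\eta$, and let $t=h_0/\rho^2$. The gaps of $U$ can be written as $g_i=Nh_0E_i/(E_1+\dots+E_{N+1})$ for $2\le i\le N$, with independent standard exponentials $E_i$. With probability tending to one as $N\to\infty$, all of them satisfy $g_i\ge t\rho E_i$.

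We shrink these gaps so that the points stay near a lattice, using the queueing recursion of Lindley (1952):

$$Q_1=0,\qquad Q_i=\max(0,\,Q_{i-1}+1-\rho E_i),\qquad x_i=t(i-Q_i).$$

Then $x_i-x_{i-1}=t\min(1+Q_{i-1},\rho E_i)$. On the event above, Lemma 1 gives $\Lambda(U)\ge\Lambda(x)$. Each $Q_i$ is stochastically dominated by the maximum of a random walk with negative drift and steps at most $1$, so $\mathbb EQ_i^2\le C_\eta$.

Let $z_i=it$. The Cauchy–Schwarz inequality for exterior products gives $F(x,z)^2\le F(x,x)F(z,z)$. By (5) and Theorem 1,

$$\Lambda(x)\ge-t^2\sum_iQ_i^2+2\sum_{i<j}\log\left(1-e^{-t(x_j-x_i)}\right)-N\log S(t)-C_t.$$

Fix $j$. Since $x_j-x_i\ge t(j-i-Q_j)$, the logarithms with $j-i>\lceil Q_j\rceil$ sum to at least $\log S(t)$. There are at most $\lceil Q_j\rceil$ others, and each is at least $\log(t^2\min(1,E_j)/2)$. Thus

$$\Lambda(x)\ge N\log S(t)-C_t-Y,\qquad Y\ge0,\qquad\mathbb EY\le C_\eta N\log(2/t).$$

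As $\log(2/t)=o(H)$, Markov's inequality and (12) prove (13).

*Step 2: the surplus is large.* Use blocks of length $Nh_0$, and let $U=(U_1,\dots,U_N)$ be the first $N$ inputs of a block. Choose $R=R(\alpha)$ so that the error in Lemma 2 b) is at most $\alpha$. Suppose $U_i$ is farther than $R$ from both ends of the block, and let $\mathcal D$ be the dictionary when it arrives. Then

$$v(U_i|\{U_1,\dots,U_{i-1}\})\le v(U_i|\mathcal D)+\alpha\le2\max(v(U_i|\mathcal D),\alpha).$$

Let $N'$ be the number of the other $U_i$, whose residuals we bound by $1$. Taking logarithms and summing, we see that $U$ contributes at least

$$\Lambda(U)+N(H-\log2)-N'H$$

to the surplus. For uniform points, $\mathbb EN'\le2R/h_0$. With (13), the last display is then at least $(\frac23-3\eta)NH$ with probability at least $1-2\eta$.

These events are independent over the blocks. Since $\gamma<1$, the conditional law on a block tends to the uniform law in total variation as the block recedes to infinity. Almost surely, for large $n$, every block within $(1-\eta)s(\log n)^{1/\gamma}$ of the origin has received $N$ inputs. All contributions to the surplus are nonnegative, so the strong law gives

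$$\liminf\frac{\Delta_n}{L_n}\ge\left(\frac23-5\eta\right)\frac H{h_0}. \tag{14}$$

*Step 3: only one density allows this surplus.* Let $\zeta$ be a limit point of $h_0|\mathcal D_n|/L_n$. From $\Delta_n\le H|\mathcal D_n|$ and (14) we get $\zeta\ge1/2$. Corollary 1 and (12) give $\zeta\le2$. Apply Theorem 1 with spacing $h_0/\zeta$ along the corresponding subsequence. With (14) and (12), this yields

$$\frac23-5\eta\le\zeta\left(1+\frac{\log S(h_0/\zeta)}H\right)\le\zeta-\frac{\zeta^3}3+\eta.$$

Equivalently, $(\zeta-1)^2(\zeta+2)\le18\eta$. The corresponding limit of $|\mathcal D_n|/k_n^*$ is $\zeta h/h_0$. It is within $\varepsilon$ of $1/\sqrt3$ when $\eta$ and $\alpha$ are small. ∎

## 4. Discussion

On the line, light tails make a random stream act like a sorted one, and OKS then builds the densest lattice its threshold allows. We close with comments on a) the assumptions, b) earlier bounds, and c) higher dimensions.

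### 4.1. On Assumption 1

By Schoenberg (1951), Assumption 1 describes exactly the normalized even Pólya frequency functions, that is, the integrable stationary kernels that are totally nonnegative. The ingredients of Lemma 1 are classical, and we claim no novelty for them. Total nonnegativity is what makes the weights in (8) nonnegative. We do not know what happens without it.

Our limits take $n\to\infty$ with $\alpha$ fixed, and we have not tracked how the error terms depend on $\alpha$. For Gaussian inputs the overshoot at the edge of the data is of order $s/\sqrt{\log n}$, so the lattice emerges slowly.

### 4.2. Comparison with Earlier Bounds

For the Gaussian kernel and Gaussian inputs, the covariance eigenvalues decay geometrically. For such decay, the bounds of Sun et al. (2012) and Li and Liao (2023) are $O(\log n)$. The packing argument of Engel et al. (2004), applied to the sample range, already gives the correct order $\sqrt{\log n}$. Its constant, however, is $1/\delta\sim\alpha^{-1/2}$ points per unit length, whereas the true value is $1/h\sim\sqrt{6\log(1/\alpha)}/\pi$.

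This is more than the accuracy $\alpha$ requires. Approximating $e^{ix\omega}$ by its periodic extension from $|\omega|\le\pi/t$ shows that $v(x|t\mathbb Z)\le4e^{-\pi^2/(2t^2)}$ for all $x$. A grid of spacing $(1+o(1))h_0$ therefore suffices. For small $\alpha$, OKS asymptotically matches the density of this grid under stretched exponential tails. On Gaussian data it keeps $\sqrt3$ times as many points, which triples the cost of a step.

Maximizers of kernel determinants are known as Fekete points. Bos and Maier (2002) studied their asymptotic distribution in one dimension. Karvonen et al. (2021) showed that the problem is convex for a truncated Gaussian kernel. Theorem 1 concerns the untruncated determinant on long intervals.

OKS also resembles random sequential packing (Rényi, 1958; Schreiber et al., 2007), except that acceptance depends on all earlier points jointly. Theorem 5 shows the disorder familiar from that model, and Theorem 3 shows that light tails remove it.

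### 4.3. On Higher Dimensions

One part of the mechanism holds in every dimension. Let the inputs be nondegenerate Gaussian in $\mathbb R^d$, with law $P$ and density $p$, and let the kernel be continuous and stationary. Then for every $\varepsilon>0$, almost surely only finitely many inputs arrive with residual above $\alpha+\varepsilon$.

To see this, note that every past input has residual at most $\alpha$ with respect to the current dictionary. By uniform continuity of $\phi$, an input with residual above $\alpha+\varepsilon$ has no predecessor within some distance $r=r(\varepsilon)$. The expected number of such inputs is at most

$$\sum_{n\ge0}\mathbb E\left[(1-P(B(X,r)))^n\right]=\int\frac{p(x)}{P(B(x,r))}\,dx,$$

where $B(x,r)$ is the ball of radius $r$ about $x$. The integrand is $O(e^{-c\|x\|})$, so the integral is finite.

Thus $(\det G_{\mathcal D_n})^{1/|\mathcal D_n|}\to\alpha$ whenever the dictionary grows without bound. The inequality $\det G_{\mathcal D}>\alpha^{|\mathcal D|}$, on which the analysis of Sun et al. (2012) rests, is therefore tight on the exponential scale in every dimension. Whether the dictionary also becomes ordered, or attains $k_n^*$, remains open for $d\ge2$.
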